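# A Short Proof that Circular Coupling is Approximately Correct

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a short proof of Neal's theorem that every state of a circularly-coupled Markov chain simulation is within $2\epsilon+\delta$ of equilibrium in total variation distance, where $\epsilon$ and $\delta$ bound the probabilities that certain pairs of coupled chains fail to coalesce. The proof treats the simulation as a single run driven by a periodic sequence of random numbers, whose distribution is unchanged by a shift in time. Each of the theorem's two conditions is applied once, before any random number has been reused, and no idealized circular chain has to be constructed. The same argument shows that coalescence within $N-1$ iterations can take the place of coalescence within $N/2$ iterations, at the cost of a larger multiplier. An example shows that the constants in Neal's bound cannot be reduced.

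## 1 Introduction

A Markov chain simulation that does not start in equilibrium gives biased estimates, so its early states are usually thrown away. Circular coupling (Neal 1999/2002) replaces these states instead. The chain is run for $N$ iterations, and its final state then starts a second run that uses the same $N$ random numbers. The states of the second run form the sample. Their correctness is not obvious, since the starting point of this run depends on the random numbers that will drive it.

Neal showed that these states are nevertheless close to equilibrium, provided coupled chains tend to coalesce quickly. His proof, which is the only one I know of, sets up a second, theoretical procedure. Two chains are started in equilibrium on opposite sides of the circle, each is continued through the other's half, and the continuations are spliced together. Three coalescence events are then bounded, one of them across the point where time wraps around. Finally, the spliced sequence is shown to obey the transition rule, and to match the output of the real procedure, when all three events occur.

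In this paper, I avoid that construction by comparing distributions at different times. The one observation needed is that a run at least $N$ iterations long can be shortened by $N/2$ iterations while changing the distribution of its final state by at most $\epsilon$. Shortening it at most twice leaves a run in which no random number is repeated.

The ingredients have precedents. The two auxiliary draws from equilibrium, at times $0$ and $N/2$, are Neal's, as is the use of the coupling inequality. Moving the starting time of a chain along a stationary driving sequence is familiar from Loynes (1962) and from Propp and Wilson (1996). Biswas, Jacob, and Vanetti (2019), building on Glynn and Rhee (2014), bound the distance of an ordinary Markov chain from equilibrium by summing distances between its distributions at times a fixed lag apart. Their sum runs forward, and reaches equilibrium in the limit. The sum used here runs backward, and reaches equilibrium exactly, after at most two terms.

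Section 2 contains the procedure, the theorem, and the whole of the proof. Section 3 shows what the argument gives for other lags, and why the constants cannot be improved. I compare the two proofs in Section 4.

## 2 Circular coupling as a periodically driven chain

Let the transitions of a Markov chain be written as $x_{n+1}=\phi(x_n,u_n)$, where the random number $u_n$ has distribution $U$. Chains are *coupled* if they use the same $u_n$ at each time $n$. Coupled chains *coalesce* when they reach the same state, after which they agree forever. As usual, $\phi$ and the event that two states are equal are assumed to be measurable.

I write $\mathcal L(x)$ for the distribution of $x$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for total variation distance. Besides the triangle inequality, I will need only the coupling inequality (eg, Lindvall 1992), which says that $\|\mathcal L(x)-\mathcal L(x')\|\le P(x\ne x')$ for any two random states on the same probability space.

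### 2.1 The procedure, unrolled

Circular coupling can be written as one run of length $2N$:

**Circularly-coupled simulation:**

1) Draw $x_0$ from an initial distribution $p_0$, and $u_0,\ldots,u_{N-1}$ from $U$, all independently.
2) Extend the random numbers periodically, so that $u_{n+N}=u_n$.
3) Let $x_{n+1}=\phi(x_n,u_n)$ for $n=0,\ldots,2N-1$.
4) Output $y_t=x_{N+t}$ for $t=0,\ldots,N$.

Thus $y_0=x_N$ and $y_{t+1}=\phi(y_t,u_t)$. Neal's version saves time by copying the remaining states from the first pass once $y_t=x_t$, which does not alter the output.

### 2.2 A short proof of approximate correctness

Here is Neal's theorem, with its hypotheses and conclusion unchanged.

**Theorem:** *Let $N$ be even, and suppose that $\phi(x,u)\sim\pi$ whenever $x\sim\pi$ and $u\sim U$ are independent. Suppose also that the following hold for two coupled chains whose starting states and random numbers are all mutually independent:*

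1) *When both starting states have distribution $\pi$, the probability of not coalescing within $N/2$ iterations is at most $\epsilon$.*
2) *When one has distribution $\pi$ and the other $p_0$, the probability of not coalescing within $N$ iterations is at most $\delta$.*

*Then $\|\mathcal L(y_t)-\pi\|\le 2\epsilon+\delta$ for $t=0,\ldots,N$.*

**Proof.** Draw $v_0$ and $w_{N/2}$ from $\pi$, independently of each other and of $x_0$ and the $u_n$. Run chains $v$ and $w$ from these states, starting at times $0$ and $N/2$, using the periodic sequence $u_n$. Let $\mu_n=\mathcal L(v_n)$. No random number is reused in the first $N$ iterations, so

$$\mu_n=\pi\qquad\text{for } 0\le n\le N. \tag{1}$$

By Condition (2), $P(x_N\ne v_N)\le\delta$. Since coalescence is permanent,

$$\|\mathcal L(y_t)-\mu_{N+t}\|\le\delta\qquad\text{for } 0\le t\le N. \tag{2}$$

The states $v_{N/2}$ and $w_{N/2}$ both have distribution $\pi$, and are independent of each other and of $u_{N/2},\ldots,u_{N-1}$. Condition (1) therefore gives $P(v_n\ne w_n)\le\epsilon$ for $n=N$, and hence for all $n\ge N$. But $w$, like $v$, starts from $\pi$ and is driven by $N$ draws from $U$ that are repeated periodically, these draws being independent of each other and of its starting state. It merely starts $N/2$ iterations later. Hence $w_n\sim\mu_{n-N/2}$, and

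$$\|\mu_n-\mu_{n-N/2}\|\le\epsilon\qquad\text{for } n\ge N. \tag{3}$$

Applying (3) once if $t\le N/2$, and twice otherwise, takes the index $N+t$ down to $N$ or less, where (1) applies. So $\|\mu_{N+t}-\pi\|\le2\epsilon$, and adding (2) gives the result. ∎

## 3 How far the bound can be improved

Nothing in this section is needed for the proof above.

### 3.1 Using other lags

The second auxiliary chain need not start halfway around the circle. Let $\epsilon(k)$ be the probability that the two chains described in Condition (1) do not coalesce within $k$ iterations.

**Corollary of the proof:** *Suppose that $\pi$ is invariant, as in the theorem, and that Condition (2) holds, with $N$ either even or odd. Then for every lag $s=1,\ldots,N-1$ and every $t=0,\ldots,N$,*

$$\|\mathcal L(y_t)-\pi\|\ \le\ \lceil t/s\rceil\,\epsilon(N-s)+\delta. \tag{4}$$

To see this, start $w$ at time $s$. It then has $N-s$ iterations in which to coalesce with $v$ by time $N$, and $w_n\sim\mu_{n-s}$. In place of (3), we get $\|\mu_n-\mu_{n-s}\|\le\epsilon(N-s)$ for $n\ge N$. Using this $\lceil t/s\rceil$ times takes the index $N+t$ into the range covered by (1), and adding (2) gives (4).

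The theorem is the case $s=N/2$. At the other extreme, $s=1$ gives the bound $t\,\epsilon(N-1)+\delta$, which can be small even when chains never coalesce within $N/2$ iterations.

### 3.2 An example in which the constants are attained

The following chain is designed to detect reuse of a random number. Its state is a list, $(a_1,\ldots,a_m)$, in which each entry is either a number in $[0,1]$ or the symbol $*$. The random input $u$ is the instruction "keep" with probability $q$, and is otherwise uniform on $[0,1]$. A transition updates the first entry and moves it to the end:

$$\phi\big((a_1,\ldots,a_m),u\big)=\big(a_2,\ldots,a_m,\psi(a_1,u)\big),\qquad
\psi(a,u)=\begin{cases} a & \text{if } u=\text{keep}\\ * & \text{if } u\ne\text{keep and } a\in\{u,*\}\\ u & \text{otherwise.}\end{cases}$$

A fresh input equals $a_1$ with probability zero, so the uniform distribution on $[0,1]^m$ is invariant. Take this as $\pi$. Let $p_0$ give probability $\eta$ to the state $(*,\ldots,*)$, and otherwise be uniform on $[0,1]^m$.

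Set $N=2m$, so that each entry is updated once in each half of the circle. With probability one, two chains with independent uniform starting states initially differ in every entry, and come to agree in an entry exactly when it first receives an input other than "keep". A chain started at $(*,\ldots,*)$ stays there. The smallest values that satisfy the two conditions are therefore

$$\epsilon=1-(1-q)^m,\qquad \delta=1-(1-\eta)(1-q^2)^m.$$

During the $2N$ iterations that produce $y_N$, entry $i$ receives the inputs $u_{i-1},\,u_{m+i-1},\,u_{i-1},\,u_{m+i-1}$, in that order. If exactly one of $u_{i-1}$ and $u_{m+i-1}$ is "keep", the other is applied twice with no change in between, so the entry ends as $*$. This happens with probability $2q(1-q)$, independently for each $i$. States containing $*$ have probability zero under $\pi$, so

$$\|\mathcal L(y_N)-\pi\|\ \ge\ 1-(1-\eta)\big(1-2q(1-q)\big)^m.$$

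As $q$ and $\eta$ go to zero with $m$ fixed, the right side is $2mq+\eta+O(q^2+q\eta)$, while $\epsilon=mq+O(q^2)$ and $\delta=\eta+O(q^2)$. The ratio of the actual error to $2\epsilon+\delta$ thus tends to one. Taking $\eta=0$, and then $q=0$, shows that neither coefficient in the theorem can be reduced, for any even $N$.

The same chain, with $q=\eta=0$, shows the reach of (4). If $m=N-1$, with $N\ge4$ even, then $\epsilon(N/2)=1$ and the theorem says nothing. However, $\epsilon(N-1)=\delta=0$, so (4) shows that every $y_t$ has exactly the distribution $\pi$. If instead $m=N$, then $\epsilon(N)=\delta=0$, yet $y_1$ always contains $*$. Coalescence within $N-1$ iterations is therefore sufficient, while coalescence within $N$ iterations is not.

## 4 Discussion

The proof in Section 2.2 uses two coalescence events, $x_N=v_N$ and $w_N=v_N$, which are direct instances of the two conditions. Both are settled during the first pass, while the random numbers are still independent. There is no splicing of chains, no independence argument across the wrap-around, and no need to show that the circle closes. The factor of two arises simply because inequality (3) is used twice.

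Neal's longer argument does establish something beyond the statement of his theorem. With probability at least $1-2\epsilon-\delta$, the circle closes, and the entire output agrees with a sequence whose marginal distributions are exactly $\pi$. This can be recovered, if wanted, by adding his third event. Shifting time by $N/2$ and exchanging the roles of $v$ and $w$ shows that $w_{3N/2}=v_{N/2}$ has the same probability as $v_N=w_N$. When all three events occur, $y_t=w_{N+t}$ for $t\le N/2$ and $y_t=v_t$ for $t\ge N/2$, so that $y_N=v_N=y_0$. Each of these $w_{N+t}$ and $v_t$ has distribution $\pi$, by (1) and the fact that $w_n\sim\mu_{n-N/2}$.

The proof in Section 2.2 makes little use of the circle itself. It requires only that the driving sequence be stationary and independent of the starting states, and that any $N$ consecutive terms be independent draws from $U$. The theorem and the bound (4) therefore hold for $x_{N+t}$ with any such sequence, of which periodic repetition is one example.
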